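# Where the Ties Fall: An Exact Law for Constrained Ranking with Uniformly Random Thresholds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An optimal ranking under $m$ equality constraints on exposure sorts the items by an adjusted score and randomizes within blocks of tied items. Depending on the block sizes, the NodeHopper solver of Zhernov et al. inspects between $m$ and $2^m-1$ directions at this solution. Its authors report that the exponential case is rare, and we ask when that is true. We fix arbitrary constraint metrics of full affine rank and generic relevance scores, and draw only the thresholds at random, uniformly from the feasible region. We show that the positions of the ties then have an exact law that does not depend on the relevance scores. It is a one-dimensional particle aggregation process, reweighted by mixed volumes.

In this model, with attention $e^{-i/\tau}$ and $n\gg\tau\to\infty$, the largest block is logarithmic for all data when $m/\tau$ tends to a limit below $1$, and linear for all data when the limit exceeds $e$, both with high probability. Neither constant can be improved. With DCG attention and $n\ge m^2$ items, the typical largest block has size $\Theta(m/\log m)$ for the worst data. With linear attention it is logarithmic for all data whenever $m/n$ stays bounded away from $1$.

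## KEYWORDS

ranking, linear programming, ties, mixed volumes

## 1 INTRODUCTION

A recommender system can enforce diversity or fairness by constraining the exposure that groups of items receive [14]. When all metrics share one attention model, the resulting linear program has a simple dual. Each constraint gets a price, the prices adjust the relevance scores, and the items are sorted by adjusted score. The NodeHopper [15] solves this dual by moving between *nodes*, which are price vectors that create $m$ independent ties.

The cost of a move depends on how the ties overlap. If they form $m$ separate pairs, there are $m$ directions to inspect. If they form one block of $m+1$ items, there are $2^m-1$. Zhernov et al. observe that the second situation seldom arises in their experiments [15, §3.3.4], and also that very rapid attention decay slows their solver [15, §4.2]. The blocks matter to users as well, because they are the parts of the list that get shuffled between requests.

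We therefore ask where the ties of the optimal node fall and how large the blocks become. Counting nodes is unpromising: for $m=1$, counting those with a tie at position $k$ is already the $k$-level problem of discrete geometry. We instead weight each node by the volume of thresholds for which it is optimal. Under this weighting the relevance scores cancel exactly, and we can analyze the problem without a statistical model of the items.

### 1.1 Contributions

All results concern equality constraints of full affine rank, generic relevance scores, and thresholds that are uniform on the feasible region.

1. We find the exact law of the tied positions, for every attention profile and every problem size (Theorem 3.1). It is independent of the relevance scores.
2. We assign a *load* to each position and show that load $1$ is critical (Theorem 3.3). Loads uniformly below $1$ give logarithmic blocks. An interval whose average load is above $1$ forces a proportionally large block.
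3. We deduce bounds valid for all data under exponential, DCG and linear attention, with examples showing how sharp they are (Section 4). Under DCG, the final node has $(1+o(1))m$ directions on average for independent uniform metrics when $n\gg m^2\log^2 n$. For other metrics it typically has $2^{\Theta(m/\log m)}$ directions, however large $n\ge m^2$ is.

### 1.2 Related work

Three lines of work are relevant.

**Ranking and the permutahedron:** The linear program is due to Singh and Joachims [14], and Kletti et al. [9] study its polytope of exposure vectors. Černý et al. [3] walk on the same kind of tie arrangement for rank regression. Godland and Kabluchko [7] show that the face numbers of a generically projected permutahedron do not depend on the projection. Those numbers are the same for all strictly decreasing attention profiles, so they cannot detect the effects studied here.

**Linear programs with a random right-hand side:** For a linear program over a cube, a uniformly random feasible right-hand side selects a basis with probability proportional to its absolute determinant, for any generic objective. Dyer and Frieze [4] and Gautier et al. [6] use this fact for sampling. It is the closest precedent for our invariance, and it covers the partition of the *items* under linear attention. Under other profiles the law of that partition can depend on the objective. We prove that the law of the tied *positions* never does.

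**Mixed volumes:** Postnikov [12] expands the volume of the permutahedron in mixed Eulerian numbers, whose random walk interpretation is developed in [2, 10, 11]. Reading a mixed volume off a subdivision is a standard device [8]. Bounding a generating polynomial by the tangent plane of its $m$-th root is the idea behind entropic independence [1]. We use all of these tools. We know of no earlier distributional result on the ties of an optimal constrained ranking.

## 2 FORMULATION OF THE TIE PROBLEM

### 2.1 Problem description

There are $n$ items and $m\ge1$ constraints.

**Attention scores:** Let $a_1\ge\dots\ge a_n\ge0$ with $a_1>a_n$. The *gaps* are $g_k=a_k-a_{k+1}$. The expected exposure vectors of randomized rankings form the permutahedron $\Pi(a)$, the convex hull of all permutations of $a$.

**Metrics:** The relevance scores are $c\in\mathbb R^n$. The constraint metrics form a matrix $M\in\mathbb R^{m\times n}$ whose columns $M_i$ affinely span $\mathbb R^m$. The feasible thresholds form the full-dimensional polytope $K=M\Pi(a)$.

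**Notation:** Intervals of indices consist of integers, and $x(I)=\sum_{k\in I}x_k$. Logarithms are natural. The letter $C$ denotes positive absolute constants that may change between occurrences.

*2.1.1 Mathematical formulation.* The ranking problem is

$$\max\{c^\top x:\ Mx=\theta,\ x\in\Pi(a)\}.$$

Its dual is

$$\min_{\lambda\in\mathbb R^m}\ h(\lambda)-\lambda^\top\theta,\qquad h(\lambda)=\max_{x\in\Pi(a)}(c+M^\top\lambda)^\top x. \tag{1}$$

**Definition 2.1. Block and node:** A block at $\lambda$ is a maximal set of items with equal entries in $c+M^\top\lambda$. The point $\lambda$ is a node if the differences $M_i-M_j$ within blocks span $\mathbb R^m$.

**ASSUMPTION 1.** *At every $\lambda$ there are at least $n-m$ blocks.*

For given $M$, this excludes only a finite union of proper subspaces of score vectors $c$. By *data* we mean a pair $(M,c)$ satisfying the rank condition and Assumption 1. Every node then has exactly $n-m$ blocks.

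**Definition 2.2. Tie pattern:** The tie pattern of a node is the $m$-element set $S\subseteq\{1,\dots,n-1\}$ of those $k$ for which the $k$-th and $(k+1)$-th largest adjusted scores are equal. A *run* is a maximal interval in $S$.

A run of length $t$ corresponds to a block of $t+1$ items. A search direction, taken up to sign, splits one block into two parts. Thus the longest run and the number of directions are

$$\ell=\max_{\text{runs }I}|I|,\qquad \Gamma=\sum_{\text{runs }I}\bigl(2^{|I|}-1\bigr),$$

and $2^{\ell-1}\le\Gamma\le m2^\ell$.

*2.1.2 Random thresholds.* We draw $\theta$ uniformly from $K$. Section 3.4 shows that (1) almost surely has a unique minimizer and that this minimizer is a node. We write $S^*$ for its tie pattern. From now on, $\ell$ and $\Gamma$ refer to this node.

*2.1.3 Comparison to [15].* We work with equality constraints, as does the convergence theorem of [15]. The NodeHopper inspects all $\Gamma$ directions before it stops, so $\Gamma$ measures its last iteration. We do not bound the earlier iterations.

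The experiments in [15] use different rules to choose thresholds. Our upper bounds on probabilities and expectations extend, at the cost of a factor $\phi$, to any threshold density that is at most $\phi$ times the uniform density.

## 3 THE LAW OF THE TIES

### 3.1 Volume polynomials

Let $\Delta_k$ be the convex hull of the $0/1$ vectors in $\mathbb R^n$ with $k$ ones. Then $Q_k=M\Delta_k$ is the convex hull of the sums of $k$ distinct columns, known as a $k$-set polytope [5]. Since $\Pi(a)=a_n\mathbf 1+\sum_k g_k\Delta_k$, the volume of $K$ is

$$\mathcal V(g)=\operatorname{vol}\Bigl(\sum_k g_kQ_k\Bigr)=\sum_{k_1,\dots,k_m}g_{k_1}\cdots g_{k_m}V(Q_{k_1},\dots,Q_{k_m}). \tag{2}$$

We use two groups of known facts.

**Mixed volumes [13]:** The function $V$ is symmetric, nonnegative and continuous. In each argument it is translation invariant, monotone and Minkowski linear. By the Brunn–Minkowski inequality, $\mathcal V^{1/m}$ is concave on the nonnegative orthant.

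**Permutahedra [12, §§2, 16]:** For $I=\{k,\dots,k+t-1\}$, let $v_I(g)$ be the $t$-dimensional volume of $\Pi(a_k,\dots,a_{k+t})$ after one coordinate is deleted. This is a homogeneous polynomial of degree $t$ in $(g_j)_{j\in I}$ with nonnegative coefficients. The coefficient of $\prod_{j\in I}g_j$ is $t!$. When all gaps equal $1$, its value is $(t+1)^{t-1}$.

For a set $S$ of positions, put

$$w_S(g)=\prod_{\text{runs }I\text{ of }S}\frac{v_I(g)}{|I|!}.$$

### 3.2 The exact law

**THEOREM 3.1.** *For all data, all attention scores, and every $m$-element set $S=\{k_1,\dots,k_m\}\subseteq\{1,\dots,n-1\}$,*

$$\Pr(S^*=S)=\frac{m!\,V(Q_{k_1},\dots,Q_{k_m})\,w_S(g)}{\operatorname{vol}K}. \tag{3}$$

*In particular, the laws of $S^*$, $\ell$ and $\Gamma$ do not depend on $c$.*

PROOF. See Section 3.4. □

For example, take $M=(0,1,3)$. The three pairs of items have metric differences $1$, $2$ and $3$. Depending on $c$, the pairs that can tie at the top are either the first two or the third alone. In both cases the thresholds with a top tie have total length $3g_1$.

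The right side of (3) is continuous in $M$. Our examples can therefore be perturbed to satisfy the nondegeneracy assumption on $M$ in [15], with an arbitrarily small change in the law.

*3.2.1 Connection to particle aggregation.* Drop $m$ particles on $\mathbb Z$ one at a time, choosing site $k$ independently with probability $g_k/(a_1-a_n)$. Each particle performs a simple random walk until it is on an empty site, and stays there. This process is internal diffusion-limited aggregation.

By equations (1.1) and (2.5) of [10] at $q=1$, we have $v_I/|I|!=\sum_\alpha P_\alpha(I)g^\alpha/\alpha!$. Here $P_\alpha(I)$ is the probability of ending with $I$ when $\alpha_k$ particles are dropped at each $k\in I$. The process ends with $S$ exactly when each run $I$ receives $|I|$ particles and those particles fill it. This event has probability $m!\,w_S(g)/(a_1-a_n)^m$.

Hence (3) is the aggregation law, restricted to $\{1,\dots,n-1\}$ and reweighted by a mixed volume. The attention scores determine the particle process, and the metrics determine the weights.

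### 3.3 A criterion for large blocks

**Definition 3.2. Load:** The load of position $k$ is $p_k=g_kf(k)$, where

$$f(k)=\frac{\partial\log\mathcal V}{\partial g_k}=\frac{m\,V(Q_k,K,\dots,K)}{\operatorname{vol}K}.$$

Homogeneity of $\mathcal V$ gives $\sum_kp_k=m$.

**THEOREM 3.3.** *The following hold for all data and all attention scores.*

1. *Suppose $p_k\le\rho<1$ for all $k$, and let $\gamma=\rho e^{1-\rho}<1$. Then $\Pr(\ell\ge t)\le em\gamma^{t-1}/(1-\gamma)$ for every integer $t\ge1$. If $\rho\le1/10$, then also $\mathbb E\Gamma\le(1+65\rho)m$.*
2. *Suppose an interval $J$ has $p(J)\ge(1+\varepsilon)|J|$, where $0<\varepsilon\le1$. Then $\ell>\varepsilon p(J)/8$ with probability at least $1-e^{-\varepsilon^2p(J)/32}$.*

PROOF. See Section 3.5. □

The loads can be controlled without knowing the metrics. Let $\delta_k>0$ be the mean of $a_1,\dots,a_k$ minus the mean of $a_{k+1},\dots,a_n$.

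**LEMMA 3.4.** *With $f(0)=f(n)=0$, the sequence $f$ is concave, and $p_k\le mg_k/\delta_k$. Every interval $I$ of length $t\le m$ satisfies*

$$\Pr(I\text{ is a run of }S^*)\le\binom mt\frac{v_I(g)}{\prod_{k\in I}\delta_k}. \tag{4}$$

PROOF. See Section 3.6. □

### 3.4 Proof of Theorem 3.1

**The nodes tile the feasible region:** Let $F_\lambda$ be the face of $\Pi(a)$ that maximizes $(c+M^\top\lambda)^\top x$. By the rearrangement inequality, $F_\lambda$ is a product of permutahedra. Each block contributes the permutahedron of the attention scores at its positions.

A point $\lambda$ minimizes (1) exactly when $\theta\in\partial h(\lambda)=MF_\lambda$. By linear programming duality these sets cover $K$. Only finitely many of them are distinct, and $MF_\lambda$ has measure zero unless $\lambda$ is a node.

A node is determined by its blocks, so there are finitely many nodes. If distinct nodes $\lambda,\lambda'$ are both optimal, then $\theta$ lies on the hyperplane $(\lambda-\lambda')^\top\theta=h(\lambda)-h(\lambda')$. Almost every $\theta\in K$ therefore has a unique minimizer, and it is a node.

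**The volume of a tile:** Let $\pi$ be the partition into blocks at a node with pattern $S$, and choose a root item in each block. The $m$ nonroot coordinates parametrize $F_\lambda$. In these coordinates $x\mapsto Mx$ is affine, with columns $M_i-M_{\operatorname{root}(i)}$. Writing $D(\pi)$ for the absolute determinant of these columns, we obtain

$$\operatorname{vol}(MF_\lambda)=D(\pi)\prod_{\text{runs }I\text{ of }S}v_I(g). \tag{5}$$

**Eliminating the relevance scores:** The nodes, their patterns and their determinants do not depend on $a$. Summing (5) thus gives a polynomial identity

$$\mathcal V(g)=\sum_{|S|=m}B_S\,w_S(g). \tag{6}$$

Here $B_S\ge0$ does not depend on $g$, and $B_Sw_S(g)$ is the volume of thresholds with pattern $S$.

Consider the monomial $\prod_{k\in S}g_k$. Its coefficient in $w_S$ is $1$. It occurs in no other $w_{S'}$ in (6), because $w_{S'}$ involves only the variables indexed by $S'$. Its coefficient in (2) is $m!\,V(Q_{k_1},\dots,Q_{k_m})$. This number therefore equals $B_S$, which proves (3). □

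### 3.5 Proof of Theorem 3.3

**Coupling the pattern to a monomial:** Given $S^*=S$, choose a monomial $g^\alpha$ of $w_S$ with probability proportional to its contribution to $w_S(g)$. Then

$$\alpha\text{ is supported on }S^*,\qquad \alpha(I)=|I|\ \text{ for every run }I. \tag{7}$$

The function $\mathcal V^{1/m}$ is concave and homogeneous of degree one, so it lies below its tangent linear function at $g$. Together with (6), this gives, for all $z>0$,

$$\mathbb E\prod_kz_k^{\alpha_k}=\frac{\mathcal V((z_kg_k)_k)}{\mathcal V(g)}\le\Bigl(\frac1m\sum_kp_kz_k\Bigr)^m\le\exp\sum_kp_k(z_k-1).$$

Thus every $\alpha(J)$ obeys both Chernoff bounds for a Poisson variable of mean $p(J)$.

**Loads below one:** For an interval $I$ of length $t$, put $\rho_I=p(I)/t\le\rho$. By (7),

$$\Pr(I\text{ is a run})\le\Pr(\alpha(I)\ge t)\le(\rho_Ie^{1-\rho_I})^t\le e\rho_I\gamma^{t-1}.$$

Each position lies in at most $t$ such intervals, so $\sum_I\rho_I\le m$. The expected number of runs of length $t$ is therefore at most $em\gamma^{t-1}$. Summing over lengths gives the tail bound.

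The run lengths add up to $m$. For $\rho\le1/10$, the bound $\gamma\le e\rho$ now gives

$$\mathbb E\Gamma-m\le\sum_{t\ge2}2^tem\gamma^{t-1}=\frac{4e\gamma m}{1-2\gamma}\le65\rho m.$$

**Loads above one:** The runs that meet $J$ cover at most $|J|+2\ell$ positions. By (7),

$$\alpha(J)\le|J|+2\ell\le(1-\varepsilon/2)p(J)+2\ell.$$

The lower Chernoff bound gives $\alpha(J)>(1-\varepsilon/4)p(J)$ with probability at least $1-e^{-\varepsilon^2p(J)/32}$. On that event, $\ell>\varepsilon p(J)/8$. □

### 3.6 Proof of Lemma 3.4

**Comparing the summands:** Let $\bar\Delta_k=\Delta_k-(k/n)\mathbf 1$. Its support function at $z$ is the sum of the $k$ largest entries of $z$, minus $k$ times the mean of $z$. This is concave in $k$ and vanishes at $k=0$ and $k=n$. Hence

$$\bar\Delta_{k-1}+\bar\Delta_{k+1}\subseteq2\bar\Delta_k,\qquad \bar\Delta_j\supseteq\min\Bigl(\frac jk,\frac{n-j}{n-k}\Bigr)\bar\Delta_k.$$

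The first inclusion makes $f$ concave. Since $\delta_k=\sum_jg_j\min\bigl(\frac jk,\frac{n-j}{n-k}\bigr)$, the second shows that $K$ contains a translate of $\delta_kQ_k$. Monotonicity of $V$ gives $f(k)\le m/\delta_k$.

**Bounding a run:** Let $\partial_I=\prod_{k\in I}\partial/\partial g_k$. We have $\partial_Iv_I=t!$, and all coefficients in (6) are nonnegative. Therefore

$$\sum_{S:\ I\text{ a run of }S}B_Sw_{S\setminus I}\le\partial_I\mathcal V=\frac{m!}{(m-t)!}V\bigl((Q_k)_{k\in I},K,\dots,K\bigr)\le\frac{m!}{(m-t)!}\,\frac{\operatorname{vol}K}{\prod_{k\in I}\delta_k}.$$

Multiplying by $v_I/(t!\operatorname{vol}K)$ gives (4). □

## 4 IMPACT OF THE ATTENTION PROFILE

We treat the two profiles used in the synthetic experiments of [15], and then linear attention.

### 4.1 Exponential attention

Here the decay length locates the transition to within a factor of $e$, whatever the items are.

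**THEOREM 4.1.** *Let $a_i=e^{-i/\tau}$, where $\tau\to\infty$, $n/\tau\to\infty$ and $m/\tau\to\kappa\in(0,\infty)$. Implied constants depend only on $\kappa$.*

1. *If $\kappa<1$, then for all data $\ell=O(\log m)$ with probability $1-o(1)$.*
2. *If $\kappa>e$, then for all data $\ell=\Omega(m)$ with probability $1-e^{-\Omega(m)}$.*
3. *Suppose $1<\kappa<e$ and $n/\tau^2\to\infty$. Some data have $\ell=O(\log m)$ with probability $1-o(1)$. Other data have $\ell=\Omega(m)$ with probability bounded away from zero.*

PROOF. See Appendix B. □

With high probability, $\Gamma$ is thus polynomial in $m$ in the first case and exponential in the second.

### 4.2 DCG attention

Under discounted cumulative gain (DCG), the answer depends strongly on the metrics. The base of the logarithm does not affect the law of the ties.

**THEOREM 4.2.** *Let $a_i=1/\log(i+1)$. In parts 1 and 2, assume $m\ge C$ and $n\ge m^2$.*

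1. *For all data and all integers $t\ge Cm/\log m$, we have $\Pr(\ell\ge t)\le6\cdot2^{-t}$.*
2. *For $M=[\,I_m\ \ 0\,]$ and all integers $1\le t\le m$, we have $\Pr(\ell<t)\le Ct(\log m)/m$.*
3. *Suppose the entries of $M$ lie in $[0,1]$, and the empirical covariance of its columns has smallest eigenvalue $\sigma^2$. Then every load is at most $Cm^2\log^2n/(\sigma^2n)$.*

PROOF. See Appendix C. □

Parts 1 and 2 show that the worst case is $\Theta(m/\log m)$. It is attained by prescribing the exposure of $m$ individual items.

Part 3 applies to the synthetic metrics of [15], whose entries are independent and uniform on $[0,1]$. Their empirical covariance is within expected Frobenius distance $O(m/\sqrt n)$ of $I_m/12$. If $m^2\log^2n/n\to0$, Theorem 3.3 therefore gives $\mathbb E\Gamma=(1+o(1))m$, with probability tending to one over $M$.

### 4.3 Linear attention

Linear attention keeps the blocks small even when $m$ is a large fraction of $n$.

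**THEOREM 4.3.** *Let $a_i=n-i$ and $r=n-m$.*

1. *For all data with $m\le n/20$, we have $\mathbb E\Gamma\le m+130m^2/n$.*
2. *For all data and all integers $s\ge0$, we have $\Pr\bigl(\ell\ge(s+1)\lceil e^{Cn/r}\rceil\bigr)\le m2^{-s}$.*
3. *For every $1\le m<n$, some data have $\ell\ge\lfloor\min(e^{n/(Cr)},\sqrt n)\rfloor$ with probability $1-O(n^2e^{-\sqrt n/2})$.*

PROOF. See Appendix D. □

For fixed $\varepsilon>0$ and $m\le(1-\varepsilon)n$, the number of directions is therefore polynomial in $m$ with high probability, for all data. Part 3 shows that the exponential dependence on $n/r$ in part 2 is necessary.

## 5 CONCLUSION

Under uniformly random feasible thresholds, the relevance scores can influence which items tie, but they have no effect on the law of the tied positions. That law shows when the $2^m$ factor in the NodeHopper's last iteration is pessimistic and when it is not. Our lower bounds concern block sizes and solvers that enumerate directions, so they do not restrict other optimality tests. It remains open to control the nodes visited before the optimum, and to treat inequality constraints and the threshold rules used in [15].

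## REFERENCES

[1] N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. 2022. Entropic independence: optimal mixing of down-up random walks. In *STOC*.

[2] E. Babson and E. Steingrímsson. 2012. Random walks and mixed volumes of hypersimplices. arXiv:1207.5022.

[3] M. Černý, M. Hladík, and M. Rada. 2019. Walks on hyperplane arrangements and optimization of piecewise linear functions. arXiv:1912.12750.

[4] M. Dyer and A. Frieze. 1994. Random walks, totally unimodular matrices, and a randomised dual simplex algorithm. *Mathematical Programming* 64.

[5] H. Edelsbrunner, P. Valtr, and E. Welzl. 1997. Cutting dense point sets in half. *Discrete & Computational Geometry* 17.

[6] G. Gautier, R. Bardenet, and M. Valko. 2017. Zonotope hit-and-run for efficient sampling from projection DPPs. In *ICML*.

[7] T. Godland and Z. Kabluchko. 2020. Projections and angle sums of belt polytopes and permutohedra. arXiv:2009.04186.

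[8] B. Huber and B. Sturmfels. 1995. A polyhedral method for solving sparse polynomial systems. *Mathematics of Computation* 64.

[9] T. Kletti, J.-M. Renders, and P. Loiseau. 2022. Introducing the expohedron for efficient Pareto-optimal fairness-utility amortizations in repeated rankings. In *WSDM*.

[10] P. Nadeau and V. Tewari. 2022. Remixed Eulerian numbers. arXiv:2208.04128.

[11] F. Petrov. 2018. Combinatorial and probabilistic formulae for divided symmetrization. *Discrete Mathematics* 341.

[12] A. Postnikov. 2009. Permutohedra, associahedra, and beyond. *International Mathematics Research Notices*. arXiv:math/0507163.

[13] R. Schneider. 2014. *Convex Bodies: The Brunn–Minkowski Theory* (2nd ed.). Cambridge University Press.

[14] A. Singh and T. Joachims. 2018. Fairness of exposure in rankings. In *KDD*.

[15] A. Zhernov, K. Dvijotham, I. Lobov, D. A. Calian, M. Gong, N. Chandrashekar, and T. A. Mann. 2020. The NodeHopper: enabling low latency ranking with constraints via a fast dual solver. In *KDD*.

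# Appendices

## A CONSTRAINTS ON INDIVIDUAL ITEMS

**LEMMA A.1.** *Let $M=[\,I_m\ \ 0\,]$, and let $\bar a$ be the mean of $a_1,\dots,a_{m+1}$. If $1\le t<u\le n-m$ and $a_t>a_u$, then*

$$\Pr(\ell<t)\le\frac{2\min(a_1,2\bar a)\sum_{i<u}(a_i-a_u)}{(m+1)(a_t-a_u)^2}.$$

PROOF. Let $K'$ be the projection of $\Pi(a)$ onto its first $m+1$ coordinates. It is full-dimensional because $n\ge m+2$. Put $Z=\operatorname{vol}_{m+1}K'/\operatorname{vol}_mK$.

Every block at a node contains an item with index greater than $m$. Otherwise its indicator vector in $\mathbb R^m$ would be orthogonal to all the tied differences $M_i-M_j$.

Suppose $\ell<t$, and write $\theta=Mx$ with $x$ in the face of the optimal node. The top block supplies an index $i>m$ with $x_i\ge a_t$. The bottom block has at most $m+1$ items, so it supplies an index $j>m$ with $x_j\le a_{n-m}\le a_u$. By symmetry and convexity of $\Pi(a)$, we obtain $\{\theta\}\times[a_u,a_t]\subseteq K'$.

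Let $X$ be uniform on $K'$. The density of $X_{m+1}$ is at most $1/Z$ everywhere, and at least $\Pr(\ell<t)/Z$ on $[a_u,a_t]$. The coordinates of $X$ are exchangeable, and the convex function $\sum_i(x_i-a_u)_+$ is maximized over $\Pi(a)$ at $a$. Hence

$$\Pr(\ell<t)\frac{(a_t-a_u)^2}{2Z}\le\mathbb E(X_{m+1}-a_u)_+\le\frac1{m+1}\sum_{i<u}(a_i-a_u).$$

It remains to bound $Z$. The variable $X_{m+1}$ lies in $[0,a_1]$ and has density at most $1/Z$. This gives both $Z\le a_1$ and $Z/2\le\mathbb EX_{m+1}\le\bar a$. □

## B PROOF OF THEOREM 4.1

We have $g_k=(1-e^{-1/\tau})a_k\le a_k/\tau$.

**Part 1:** For $k\le n/2$, the bound $\sum_{i>k}a_i\le\tau a_k$ gives $\delta_k\ge(1-2\tau/n)a_k$. For $k>n/2$, the inequality $e^x\ge1+x$ gives $\delta_k\ge a_k(k-1)/(2\tau)$, which is eventually at least $a_k$. By Lemma 3.4, every load is at most $\kappa+o(1)$. Apply Theorem 3.3(1).

**Part 2:** Extend $f$ by linear interpolation, and let

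$$\bar k=\frac{\sum_kkg_k}{\sum_kg_k}=(1+o(1))\tau.$$

Since $f$ is concave and $\sum_kg_k\le1$, Jensen's inequality gives $m=\sum_kg_kf(k)\le f(\bar k)$.

Fix a small $\eta>0$, and let $J$ consist of the integers in $[(1-\eta)\bar k,\bar k]$. For $k\in J$, concavity and $f(0)=0$ give $f(k)\ge(1-\eta)m$. Also $g_k\ge(1-o(1))/(e\tau)$. Every load on $J$ is therefore at least $(1-\eta)\kappa/e-o(1)$, which is bounded away from $1$ from above when $\eta$ is small. As $|J|=\Theta(m)$, Theorem 3.3(2) gives the claim.

**Part 3:** Let the columns of $M$ be the vertices of an $m$-simplex, each repeated at least $R=\lfloor n/(m+1)\rfloor$ times. Then $Q_k=kQ_1$ and $f(k)=kf(1)$ for $k\le R$. Since $R/\tau\to\infty$,

$$m\ge f(1)\sum_{k\le R}kg_k=(1-o(1))\tau f(1).$$

Concavity gives $f(k)\le kf(1)$ for all $k$. Thus $p_k\le f(1)(k/\tau)e^{-k/\tau}\le\kappa/e+o(1)$, and Theorem 3.3(1) applies.

For the other example, use Lemma A.1 with $t=\lceil\eta^2\tau\rceil$ and $u=\lceil\eta\tau\rceil$, where $\eta>0$ is small and fixed. Then

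$$a_t-a_u=\eta\,(1+O(\eta)+o(1)),\qquad\sum_{i<u}(a_i-a_u)=\tfrac12\tau\eta^2(1+O(\eta)+o(1)).$$

Since $a_1\le1$, we obtain $\Pr(\ell<t)\le(1+O(\eta)+o(1))/\kappa$. This is bounded away from $1$ for small $\eta$, and $t=\Omega(m)$. □

## C PROOF OF THEOREM 4.2

The gaps are decreasing, and $g_j=\Theta\bigl(1/(j\log^2(j+1))\bigr)$.

**Part 1:** Let $I=\{k,\dots,k+t-1\}$ and $u=k+t$. After translation, the permutahedron defining $v_I$ lies in the simplex of nonnegative vectors with coordinate sum

$$\sum_{j\in I}(j-k+1)g_j\le\frac{Ct}{u}\sum_{j\in I}\frac1{\log^2(j+1)}\le\frac{Ct^2}{u\log^2u}.$$

The first step uses $(j-k+1)/j\le t/(u-1)$. The second uses that the average of a decreasing sequence over $I$ is at most its average over $\{1,\dots,u-1\}$. Hence $v_I\le\bigl(Ct^2/(u\log^2u)\bigr)^t/t!$.

The mean of $a$ is $(1+o(1))/\log n$. So $\delta_j\ge a_j/5$ for $j\le n^{3/4}$, once $n$ is large. For every $j$ we also have $\delta_j\ge ng_{n-1}/2\ge1/(C\log^2n)$. Inequality (4) now gives

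$$\Pr(I\text{ is a run})\le\begin{cases}\bigl(Cm/(u\log u)\bigr)^t,&u\le n^{3/4},\\[2pt](Cm/u)^t,&u>n^{3/4}.\end{cases}$$

Let $t$ be at least a sufficiently large constant times $m/\log m$. Then $\log u\ge\frac12\log m$, and the first bound is at most $(t/(2u))^t$. Its sum over $u>t$ is at most $2\cdot2^{-t}$.

In the second case $m\le u^{2/3}$. For large $m$ the bound is then at most $2^{-t}u^{-t/4}$, whose sum over $u$ is at most $2^{-t}$. The expected number of runs of length $t$ is thus at most $3\cdot2^{-t}$. Summing over lengths proves the claim.

**Part 2:** Apply Lemma A.1 with $u=2t$. We have

$$\bar a\le\frac C{\log m},\qquad a_t-a_{2t}\ge\frac1{C\log^2(t+1)},\qquad\sum_{i<2t}(a_i-a_{2t})=\sum_{j<2t}jg_j\le\frac{Ct}{\log^2(t+1)}.$$

Therefore $\Pr(\ell<t)\le Ct\log^2(t+1)/(m\log m)\le Ct(\log m)/m$.

**Part 3:** The set $K$ contains a translate of $g_{n-1}\sum_kM\bar\Delta_k$. For a unit vector $y$ and $z=M^\top y$, the support function of the latter set at $y$ is

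$$\frac{g_{n-1}}2\sum_{i<j}|z_i-z_j|\ge\frac{g_{n-1}}{2\sqrt m}\sum_{i<j}(z_i-z_j)^2\ge\frac{g_{n-1}n^2\sigma^2}{2\sqrt m}.$$

So $K$ contains a ball of this radius, while $Q_k$ lies in a ball of radius $k\sqrt m$. Monotonicity of mixed volumes gives $f(k)\le2m^2k/(g_{n-1}n^2\sigma^2)$. Multiply by $g_k$ and use $kg_k\le C$. □

## D PROOF OF THEOREM 4.3

**Part 1:** Here $g_k=1$ and $\delta_k=n/2$. Apply Lemma 3.4 and Theorem 3.3 with $\rho=2m/n$.

**The law of the partition:** Define $D(\pi)$ as in Section 3.4 for any partition $\pi$ of the items into $r$ blocks. If $D(\pi)\ne0$, its $m$ tie equations have a unique solution, and Assumption 1 excludes further ties there. By (5), the partition at the optimal node has law

$$\Pr(\pi)\ \propto\ D(\pi)\prod_{A\in\pi}|A|^{|A|-2}. \tag{8}$$

**Splitting a merged block:** Part 2 is trivial for $r=1$, so let $r\ge2$. Fix a partition into $r-1$ blocks, with a marked block $W$ of size $u$. The integer vectors that sum to zero on every block form a lattice of rank $m+1$. For $i\in W$, let $\xi_i$ be the determinant of $x\mapsto(Mx,x_i)$ in a fixed basis of this lattice. By linearity, $\xi(A)$ is the determinant of $x\mapsto(Mx,x(A))$. In particular, $\xi(W)=0$.

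Split $W$ into nonempty parts $A$ and $W\setminus A$ to obtain $\pi$. Another lattice basis consists of the $m$ vectors $\mathbf e_i-\mathbf e_{\operatorname{root}(i)}$ of $\pi$, together with $\mathbf e_{\operatorname{root}(A)}-\mathbf e_{\operatorname{root}(W\setminus A)}$. The functional $x(A)$ is $0$ on the first $m$ vectors and $1$ on the last. Hence $D(\pi)=|\xi(A)|$.

For $b\le u/2$, let $\varphi(b)$ be the average of $|\xi(A)|$ over the $b$-element subsets of $W$. We claim that

$$\sqrt b\,\varphi(1)/C\le\varphi(b)\le b\,\varphi(1). \tag{9}$$

The upper bound is the triangle inequality. For the lower bound, sample $2b$ distinct items $i_1,i_1',\dots,i_b,i_b'$ of $W$ uniformly, and put $d_j=\xi_{i_j}-\xi_{i_j'}$. The law of $d$ is invariant under changes of sign in any coordinates. The Khintchine and Cauchy–Schwarz inequalities give

$$2\varphi(b)\ge\mathbb E\Bigl|\sum_jd_j\Bigr|\ge\frac1C\,\mathbb E\|d\|_2\ge\frac{\sqrt b}C\,\mathbb E|d_1|.$$

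Since $\xi(W)=0$, we have $\mathbb E[d_1\mid i_1]=\frac u{u-1}\xi_{i_1}$. Thus $\mathbb E|d_1|\ge\varphi(1)$, which proves (9).

**Part 2:** Let $X_{u,b}$ be the expected number of ordered pairs of distinct blocks with sizes $(u-b,b)$. By (8), each marked partition contributes to $X_{u,b}$ a factor independent of $b$, multiplied by

$$\binom ub b^{b-2}(u-b)^{u-b-2}\varphi(b)=\Theta\bigl(u!\,e^u(ub)^{-5/2}\bigr)\,\varphi(b)\qquad(b\le u/2).$$

By (9), $X_{u,b'}\le Cb^2(b')^{-3/2}X_{u,b}$ for all $b,b'\le u/2$. Summing over $b'$ gives

$$Y_u:=\sum_{b'\le u/2}X_{u,b'}\le Cb^2X_{u,b}. \tag{10}$$

Let $N_L$ be the expected number of blocks with more than $L$ items, and take integers $H\ge2$ and $L\ge2H$. Each such block lies in $r-1$ pairs, so $\sum_{u>L}Y_u\ge(r-1)N_L/2\ge rN_L/4$. Divide (10) by $b$, and sum over $b\le H$ and $u>L$:

$$\frac{r\log H}4N_L\le C\sum_{u>L}\sum_{b\le H}bX_{u,b}\le CnN_{L-H}.$$

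The last step holds because the first block of each counted pair has more than $L-H$ items, and its partners have total size at most $n$.

Take $H=\lceil e^{C'n/r}\rceil$ with a large absolute constant $C'$. Then $N_L\le N_{L-H}/2$. Since $N_H\le m$, we obtain $\Pr(\ell\ge(s+1)H)\le N_{(s+1)H}\le m2^{-s}$.

**Part 3:** Let $M$ have independent standard Gaussian entries. The vectors $\mathbf e_i-\mathbf e_{\operatorname{root}(i)}$ have Gram determinant $\prod_{A\in\pi}|A|$, so $\mathbb ED(\pi)\propto\prod_A|A|^{1/2}$. Average the laws (8) over $M$ with weight $\operatorname{vol}K$. The resulting law is proportional to $\prod_A|A|^{|A|-3/2}$. Its block sizes, in random order, are $r$ independent copies of a variable $\beta$ conditioned to sum to $n$, where

$$\Pr(\beta=b)\ \propto\ b^{b-3/2}e^{-b}/b!=\Theta(b^{-2}).$$

Now let $H=\lfloor\min(e^{n/(C'r)},\sqrt n)\rfloor$. The case $H=1$ is trivial. Otherwise put $q=\Pr(\beta\le H)$ and $\mu=\mathbb E[\beta\mid\beta\le H]=O(\log H)$. For large $C'$ we have $r\mu\le n/4$. Using $e^x\le1+2x$ on $[0,1]$, we get

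$$\Pr\Bigl(\sum_i\beta_i=n,\ \max_i\beta_i\le H\Bigr)\le q^re^{-n/H}(1+2\mu/H)^r\le q^re^{-n/(2H)}.$$

By Markov's inequality, the first $r-1$ variables are all at most $H$ and sum to less than $n$ with probability at least $\frac34q^{r-1}$. The last variable then completes the sum with probability $\Omega(n^{-2})$. So $\Pr(\sum_i\beta_i=n)=\Omega(q^{r-1}n^{-2})$.

Dividing the two bounds, the averaged probability that $\ell<H$ is $O(n^2e^{-\sqrt n/2})$. Some $M$ of full affine rank has probability no larger than this average. □
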